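\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.5in]{geometry}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{tabularx}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\Ptime}{\ensuremath{\mathsf{P}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hornenum}{\textsc{Horn-MSS}\(\cdot\allowbreak\)\textsc{Enum}}
\newcommand{\hornanother}{\textsc{Horn-MSS}\(\cdot\allowbreak\)\textsc{AnotherSol}}

\newcommand{\problembox}[4]{%
  \par\medskip\noindent
  \begin{tabularx}{\textwidth}{@{\hspace{1.5em}} l X}
    \multicolumn{2}{@{\hspace{1.5em}}l}{#1}\\
    \textbf{Input:} & #2\\
    \textbf{#3:} & #4
  \end{tabularx}\par\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newenvironment{claimproof}{\begin{proof}[Proof of claim]}{\end{proof}}

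\title{A short proof that finding another\\ maximal satisfiable subformula\\ of a Horn expression is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Defrain, Jazeron, and Makino proved that it is \NP-complete to decide whether a given list of maximal satisfiable subformulas of a Horn expression is incomplete.
We give a simpler proof.
It keeps their Horn expression, but replaces their analysis by a single observation: a finite digraph is empty, has a source, or has a cycle.
The argument extends to Horn $3$-CNFs, whose maximal satisfiable subformulas therefore cannot be enumerated in output-polynomial time unless $\Ptime=\NP$.
\end{abstract}

\section{Introduction}

A set of clauses of a CNF formula $\phi$ is a \emph{maximal satisfiable subformula} (MSS) if it is satisfiable, and ceases to be so when any other clause of $\phi$ is added.
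A formula can have exponentially many MSS, so an algorithm that lists them is measured against the length of its output as well as that of its input.
It runs in \emph{output-polynomial time} if its total time is bounded by a polynomial in the sum of the two; we refer to~\cite{JYP88,Str19} for this notion and finer ones.

No such algorithm exists for general CNFs unless $\Ptime=\NP$, since it could be used to decide satisfiability~\cite{BBC21}.
This obstacle disappears for classes in which satisfiability is easy.
Creignou et al.~\cite{CDOV25} obtained an output-polynomial (in fact incremental-polynomial) time algorithm for XOR formulas.
For Horn expressions, hardness was known for two related tasks in which the implications cannot be discarded: listing maximal models~\cite{KSS00}, and listing minimal vertex separators in directed hypergraphs~\cite{KM25}.
The MSS problem, where every clause can be discarded, was settled by Defrain, Jazeron, and Makino~\cite{DJM26}, who showed that it is \NP-complete to decide whether a list of MSS of a Horn expression can be extended.
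Their proof describes three families of subformulas, checks satisfiability and maximality for each family in turn, and then works out which clauses any further solution must contain.

In this note, we give a simpler proof of their theorem.
The Horn expression is theirs; our contribution is the argument.
We regard that expression as the encoding of a digraph, with one variable per vertex.
Under any assignment, the false variables induce a subdigraph that is empty, has a source, or has a cycle.
This determines all the MSS at once, with no reference to the SAT instance and no separate proof of maximality for each family.
What remains is to detect an induced directed cycle of length at least three.
Bang-Jensen, Havet, and Trotignon~\cite[Theorem~11]{BHT12} proved this problem \NP-complete, already using $2$-cycles to rule out contradictory choices; see also~\cite{AH15}.
We do not rely on their result, as the digraph at hand can be treated in a few lines, in the manner of Karp's reduction from SAT to \textsc{Clique}~\cite{Kar72}.

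It is noted in~\cite{DJM26}, using a bounded-occurrence version of $3$-SAT, that hardness persists when all clauses but one have size at most $7$.
Our argument and the usual splitting of long clauses give hardness when all clauses have size at most~$3$.

\section{Preliminaries}

A clause is \emph{Horn} if at most one of its literals is positive, and a \emph{Horn expression} is a conjunction of non-empty Horn clauses, which we identify with its set of clauses.
It is a \emph{Horn $3$-CNF} if each clause has at most three literals.
We write $P\to y$ for the clause $y\vee\bigvee_{x\in P}\overline{x}$.
The problems studied in~\cite{DJM26} are the following.

\problembox{\hornenum}{a Horn expression $\phi$.}{Output}{all the MSS of $\phi$.}

\problembox{\hornanother}{a Horn expression $\phi$ and a family $\cS$ of MSS of $\phi$.}{Question}{does $\phi$ have an MSS outside $\cS$?}

Horn satisfiability is decidable in polynomial time~\cite{DG84}.
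Hence so is the question of whether a set $S\subseteq\phi$ is an MSS: it suffices to test $S$ and its extensions by one clause.

It is convenient to work with complements.
A \emph{correction set} of $\phi$ is a set $X\subseteq\phi$ such that $\phi\setminus X$ is satisfiable, that is, a set containing all the clauses falsified by some assignment.
The inclusion-wise \emph{minimal correction sets} (MCS) are the complements of the MSS.

By a \emph{cycle} of a loopless digraph we mean the vertex set of a directed cycle; two vertices joined in both directions form a cycle.
A cycle is \emph{minimal} if it contains no other cycle (equivalently, if it is induced).
We denote by $N^-(v)$ the set of in-neighbors of a vertex $v$.

\section{The proof}

\begin{theorem}[\cite{DJM26}]\label{thm:main}
    \hornanother{} is \NP-complete.
\end{theorem}

\begin{proof}
    As MSS can be recognized in polynomial time, the problem is in \NP.
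    For the same reason, given a Horn expression $\phi$, we can compute in polynomial time the family $\cS$ of all its MSS that omit at most two clauses, by trying the $O(|\phi|^2)$ candidates.
    The instance $(\phi,\cS)$ is positive if and only if
    \begin{equation}\label{eq:large}
        \phi\ \text{has an MCS of size at least three.}\tag{$*$}
    \end{equation}
    It is thus enough to reduce SAT to deciding~\eqref{eq:large}.

    Let $\psi=C_1\wedge\dots\wedge C_m$ be a CNF with non-empty clauses, where $m\geq 3$ (repeat a clause if necessary).
    Let $D$ be the digraph on $V:=\{(j,\ell) : \ell\text{ is a literal of }C_j\}$ with an arc from $(j,\ell)$ to $(j',\ell')$ whenever
    \[
        j'\equiv j+1 \pmod m \qquad\text{or}\qquad \ell'=\overline{\ell}.
    \]
    This digraph has no loop, and each of its vertices has an in-neighbor.
    Let $\phi$ be the Horn expression on the variables $V$ whose $2|V|+1$ clauses are
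    \[
        B:=\bigvee_{v\in V}\overline{v}
        \qquad\text{and, for each $v\in V$,}\qquad
        A_v:=(v),\quad R_v:=\big(N^-(v)\to v\big).
    \]
    It can be constructed in polynomial time.

    \begin{claim}\label{claim:mcs}
        The MCS of $\phi$ are the set $\{B\}$, the sets $\{A_v,R_v\}$ for $v\in V$, and the sets $\{A_v : v\in Z\}$ for $Z$ a minimal cycle of $D$.
    \end{claim}

    \begin{claimproof}
        Consider an assignment, and let $Z$ be its set of false variables.
        It falsifies $B$ exactly when $Z=\emptyset$, it falsifies $A_v$ exactly when $v\in Z$, and it falsifies $R_v$ exactly when $v$ is a \emph{source} of $Z$, meaning a vertex of $Z$ with no in-neighbor in $Z$.

        Taking for $Z$ the empty set, a singleton, or a minimal cycle shows that the listed sets are correction sets.
        Conversely, every $Z\subseteq V$ is empty, has a source, or contains a cycle (follow arcs backward in $Z$) and hence a minimal one.
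        So every correction set contains a listed set.
        Since no listed set contains another, they are precisely the minimal correction sets.
    \end{claimproof}

    \begin{claim}\label{claim:cycle}
        The digraph $D$ has a minimal cycle of size at least three if and only if $\psi$ is satisfiable.
    \end{claim}

    \begin{claimproof}
        Two vertices with opposite literals form a cycle, so a minimal cycle $Z$ of size at least three contains no such pair.
        Every arc within $Z$ therefore increases the clause index by one modulo $m$, and so $Z$ contains a literal of every clause.
        No two of these literals are opposite, and making them all true satisfies $\psi$.

        Conversely, given a satisfying assignment, pick a true literal $\ell_j$ in each $C_j$.
        No two of them are opposite, so the only arcs among $(1,\ell_1),\dots,(m,\ell_m)$ lead from each of these vertices to the next, cyclically.
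        They form a minimal cycle of size $m\geq 3$.
    \end{claimproof}

    By Claims~\ref{claim:mcs} and~\ref{claim:cycle}, condition~\eqref{eq:large} holds if and only if $\psi$ is satisfiable.
\end{proof}

The consequence for enumeration follows by a standard argument~\cite{Str19}.
Suppose that \hornenum{} has an output-polynomial time algorithm.
Given $(\phi,\cS)$, run it on $\phi$ for the time it would be allowed if $\cS$ were its entire output.
It halts within that time with output $\cS$ if and only if $\phi$ has no other MSS.

\begin{corollary}[\cite{DJM26}]\label{cor:main}
    If $\Ptime\neq\NP$, then \hornenum{} cannot be solved in output-polynomial time.
\end{corollary}

We end with a strengthening, which is not needed above.
Condition~\eqref{eq:large} only involves the sizes of the MCS, and these are preserved by the classical reduction from SAT to $3$-SAT~\cite{Kar72}.
Kurita and Mann~\cite{KM25} split large hyperarcs for a similar purpose.

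\begin{proposition}\label{prop:three}
    Theorem~\ref{thm:main} and Corollary~\ref{cor:main} remain true when the input expression is a Horn $3$-CNF.
\end{proposition}

\begin{proof}
    Write each clause of $\phi$ of size $k\geq 4$ as $K=(\lambda_1\vee\dots\vee\lambda_k)$, with its positive literal last if it has one.
    Replace it by the \emph{chain}
    \[
        (\lambda_1\vee\lambda_2\vee w_1),\quad
        (\overline{w_1}\vee\lambda_3\vee w_2),\quad\dots,\quad
        (\overline{w_{k-3}}\vee\lambda_{k-1}\vee\lambda_k),
    \]
    where the $w_i$ are new variables used only for $K$.
    A shorter clause is its own chain.
    The result is a Horn $3$-CNF $\phi'$.

    A whole chain implies its clause $K$.
    On the other hand, making $w_i$ true exactly for $i<p$ satisfies every clause of the chain except possibly the $p$th.
    So, for fixed values of the original variables, a proper subset of the chain can always be satisfied, and the whole chain can be satisfied if and only if $K$ is true.
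    Hence $X'\subseteq\phi'$ is a correction set if and only if the clauses whose chains meet $X'$ form a correction set of $\phi$.
    The MCS of $\phi'$ are thus the sets obtained from an MCS of $\phi$ by choosing one member in the chain of each of its clauses.
    In particular $\phi'$ satisfies~\eqref{eq:large} if and only if $\phi$ does, and the reduction may use $\phi'$ in place of $\phi$.
\end{proof}

\end{document}
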